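\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\L}{\mathcal{L}}

\title{Collision-Free Bearing-Based Formation Control\\ from Almost Every Safe Initial State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers bearing-based formation control of single integrators that must keep a prescribed distance from one another. The agents move in an obstacle-free space of any dimension $d\ge2$, measure relative positions over a fixed undirected graph, and sense any agent within a short range. The linear controllers of Zhao and Zelazo allow collisions, and the leaderless one reaches the desired bearings only from a half-space of initial states. We give two distributed controllers that avoid all collisions and converge from almost every collision-free initial state. The first is static and uses no communication. It stabilizes every infinitesimally bearing rigid shape with distinct points at a sufficiently large scale and, with fixed leaders, every sufficiently separated localizable target. In the second, neighbors exchange one scalar and the leaders may move during the transient. For gains satisfying explicit target-dependent bounds, it stabilizes every collision-free target that is rigid (without leaders) or localizable (with leaders), however tightly packed. Examples show that with fixed leaders a separation condition cannot be dropped.
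\end{abstract}

\section{Introduction}

Bearing rigidity theory tells when the directions between neighboring agents determine the shape of a network \cite{ZZtac}. Zhao and Zelazo \cite{ZZ} used it to solve formation control and network localization with one linear protocol. For an infinitesimally bearing rigid target, their leaderless controller attains the desired bearings from an open half-space of initial states, and otherwise leads to a reflected or collapsed formation \cite[Thm.~3]{ZZ}. With two or more fixed leaders it converges globally \cite[Thm.~4]{ZZ}. In the presence of leaders, rigidity was later relaxed to localizability, which is also necessary \cite{ZZloc}.

These theorems let agents pass through each other. Later work gives sufficient conditions for a minimum distance to be kept \cite{ZLD,Li,Trinh}. They restrict the initial error in terms of the spacing of the target; see \cite[Cor.~3.1]{Trinh} for a recent instance. Avoidance mechanisms have also been added to bearing-based gradient laws \cite{Tron}. The difficulty is that avoidance can balance the formation term and create a stable \emph{deadlock}. We know of no bearing-based controller for which such deadlocks have been excluded for general rigid targets.

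Deadlocks have been studied more fully for robots that know their own goal positions. Repulsive potentials go back to \cite{Khatib}, and potentials without spurious minima, called navigation functions, to \cite{KR}. For one robot and a convex objective, the condition number of the objective enters the conditions for success \cite{PKR}. Decentralized navigation functions were proposed in \cite{DLKZ}. The work closest to ours is that of Karag\"oz, Bozma and Koditschek \cite{KBK}, who prove almost global collision-free convergence for disks in a bounded planar workspace. Their controller is centralized and the admissible goals are restricted. In the bearing-based problem a follower knows neither its goal nor the desired distances to its neighbors.

In this paper we strengthen the two formation control theorems of \cite{ZZ} by adding collision avoidance between all pairs of agents, neighbors or not. Theorem~\ref{thm:static} shows that a short-range repulsion creates no stable deadlock if the target is sufficiently spread out. The scale is free in the leaderless problem, so this solves that problem for every rigid shape with distinct points, from almost every collision-free state and without communication. Theorem~\ref{thm:dilation}, the main result, removes the restriction on the spacing. Each agent shares one scalar with its neighbors, and these scalars let the formation, leaders included, expand when it is jammed. Apart from being collision-free, the target then needs only the hypotheses required for point agents. The localization results of \cite{ZZ} are not affected, since estimates cannot collide.

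The proofs rest on two facts: a strongly compressed cluster is unstable under rotation, and a dilation relieves all contacts at once. Neither idea is new. To our understanding the first also underlies \cite{KBK}, balanced contact forces are the basis of \cite{BBK}, and spreading out disks before rearranging them is used in centralized motion planning \cite{Demaine}. Our contribution is a distributed potential in which the two facts together exclude every stable deadlock.

\paragraph*{Notations}
The norm $\|\cdot\|$ is Euclidean, $\one$ is the all-ones vector, and $\otimes$ is the Kronecker product. The graph $\G=(\V,\E)$ is fixed, undirected and connected, with $\V=\{1,\dots,n\}$, $n\ge2$, and neighbor sets $\N_i$. Its scalar Laplacian is $L_\G$, and $\mu>0$ is the second smallest eigenvalue of $L_\G$. ``Almost every'' refers to Lebesgue measure.

\section{Preliminaries to Bearing Rigidity and Gradient Flows}

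Let $p^*=[(p_1^*)^\T,\dots,(p_n^*)^\T]^\T$ be a configuration of distinct points in $\R^d$, $d\ge2$. For $(i,j)\in\E$ put
\[
g_{ij}^*=\frac{p_j^*-p_i^*}{\|p_j^*-p_i^*\|},\qquad P_{ij}=I_d-g_{ij}^*(g_{ij}^*)^\T .
\]
The \emph{bearing Laplacian} $\L$ is the symmetric matrix with $p^\T\L p=\sum_{\{i,j\}\in\E}\|P_{ij}(p_j-p_i)\|^2$. It depends only on the bearings, and $\L p^*=0$. The framework $\G(p^*)$ is \emph{infinitesimally bearing rigid} if translations and scalings are the only motions that preserve its bearings to first order. When $\V$ is split into leaders $\V_l$ and followers $\V_f$, we write $\L_{ff}$ for the principal submatrix of the followers. The target is \emph{localizable} if $\L_{ff}$ is positive definite \cite{ZZloc}.

\begin{lemma}[{\cite[Lemmas 3 and 4]{ZZ}}]\label{lem:rigid}
If $\G(p^*)$ is infinitesimally bearing rigid, then $\mathrm{Null}(\L)=\mathrm{span}\{\one\otimes I_d,p^*\}$, and $\L_{ff}$ is positive definite whenever $|\V_l|\ge2$.
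\end{lemma}

A point is \emph{second-order critical} for a function if the gradient vanishes there and the Hessian is positive semi-definite. The next lemma collects standard facts. Its covering argument follows \cite{PP}.

\begin{lemma}\label{lem:flow}
Let $\mathcal O$ be an open semialgebraic subset of a Euclidean space. Let $W:\mathcal O\to\R$ be the sum of a function that is real analytic on the whole space and a $C^2$ semialgebraic function, and suppose that its sublevel sets are compact.
\begin{enumerate}[(a)]
\item Every solution of $\dot\xi=-\nabla W(\xi)$ exists for all $t\ge0$ and stays in a compact subset of $\mathcal O$.
\item If $\xi^*$ is the only second-order critical point and $\nabla^2W(\xi^*)$ is positive definite, then $\xi(t)\to\xi^*$ exponentially for almost every $\xi(0)\in\mathcal O$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $W$ does not increase along solutions. On bounded semialgebraic sets, $W$ is definable in the o-minimal structure of globally subanalytic sets. A gradient trajectory of a definable $C^1$ function that stays in a compact subset of the domain has finite length \cite{Kurdyka}. Hence every solution converges to a single critical point.

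The time-one map $\Theta$ of the flow is a $C^1$ local diffeomorphism. At a critical point $\xi\ne\xi^*$, its derivative $\exp(-\nabla^2W(\xi))$ has an eigenvalue larger than one. By the center-stable manifold theorem \cite[Thm.~III.7]{Shub}, $\xi$ has an open neighborhood such that the points whose forward orbits remain in it lie in a submanifold of positive codimension. Countably many such neighborhoods cover the critical points other than $\xi^*$. A solution that does not tend to $\xi^*$ eventually remains in one of them. Its initial point therefore lies in a countable union of preimages of null sets under iterates of $\Theta$, which is a null set. Convergence to $\xi^*$ is exponential by linearization.
\end{proof}

\section{Problem Formulation}

Agent $i$ has position $p_i\in\R^d$ and dynamics $\dot p_i=u_i$. As in \cite{ZZ}, the agents share an orientation, and agent $i$ knows $g_{ij}^*$ and measures $p_i-p_j$ for $j\in\N_i$. Given a safety distance $\rho>0$, define the \emph{safe set} and the \emph{separation} of the target by
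\[
\F=\{p\in\R^{dn}:\ \|p_i-p_j\|>\rho\ \text{ for all } i\ne j\},\qquad s=\min_{i\ne j}\|p_i^*-p_j^*\|.
\]
Each agent also senses the relative position, but not the identity, of any agent within a range $R>\rho$. The range may be arbitrarily close to $\rho$.

\begin{problem}[Collision-Free Bearing-Based Formation Control]\label{prob}
Design distributed inputs such that $p(t)\in\F$ for all $t\ge0$ whenever $p(0)\in\F$, and such that, for almost every such initial state, $p(t)$ converges to a configuration with bearings $\{g_{ij}^*\}_{(i,j)\in\E}$.
\end{problem}

Fix a nonincreasing semialgebraic $C^2$ function $\beta:(\rho,\infty)\to[0,\infty)$ that vanishes on $[R,\infty)$ and tends to infinity at $\rho$. A convex example is $\beta(r)=\max\{R-r,0\}^3/(r-\rho)$. With $r_{ij}=\|p_i-p_j\|$ and $f_{ij}=-\beta'(r_{ij})\ge0$, the barrier and the repulsion are
\begin{equation}\label{eq:F}
U(p)=\sum_{i<j}\beta(r_{ij}),\qquad F_i(p)=-\nabla_{p_i}U=\sum_{j\ne i}f_{ij}\frac{p_i-p_j}{r_{ij}} .
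\end{equation}
Agent $i$ can evaluate $F_i$ from its short-range measurements.

\subsection{Static Formation Control}

\subsubsection{Leaderless Case}
Select one edge, say $(1,2)$, and give its two agents a length $\ell>0$. Scale $p^*$ so that $\|p_2^*-p_1^*\|=\ell$, and define $h\in\R^{dn}$ by $h^\T p=(g_{12}^*)^\T(p_2-p_1)$. Only the blocks $h_1$ and $h_2$ are nonzero. The controller is
\begin{equation}\label{eq:static0}
\dot p_i=-\sum_{j\in\N_i}P_{ij}(p_i-p_j)-(h^\T p-\ell)h_i+F_i(p),\qquad i\in\V .
\end{equation}
In matrix form, $\dot p=-M_0(p-p^*)+F(p)$, where $M_0=\L+hh^\T$ does not depend on $\ell$.

\subsubsection{Leader-Follower Case}
The leaders are fixed at their target positions, and there is at least one follower. The followers apply the controller of \cite{ZZ} with the repulsion added:
\begin{equation}\label{eq:static1}
\dot p_i=-\sum_{j\in\N_i}P_{ij}(p_i-p_j)+F_i(p),\qquad i\in\V_f .
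\end{equation}
In matrix form, $\dot p_f=-\L_{ff}(p_f-p_f^*)+F_f(p)$.

\subsection{Formation Control with Dilation}

Now agent $i$ also keeps a scalar $a_i$ and sends it to its neighbors. One may read $e^{a_i}$ as the factor by which agent $i$ wants the target enlarged. To treat both cases at once, we list the constraints as linear equations $A_kp=w_k$, and attach to each the mean $\alpha_k(a)$ of the scalars of the agents involved:
\[
\begin{array}{l|ccc}
\text{constraint }k & A_kp & w_k & \alpha_k\\ \hline
\text{each edge }\{i,j\} & P_{ij}(p_j-p_i) & 0 & (a_i+a_j)/2\\
\text{selected edge (leaderless case only)} & h^\T p & \ell & (a_1+a_2)/2\\
\text{each leader }i\text{ (leader-follower case only)} & p_i & p_i^* & a_i
\end{array}
\]
Here a leader measures its own position and knows its target, but it is free to move. In every row, $w_k=A_kp^*$. For gains $K,\varepsilon>0$, define the residuals $\eta_k=e^{-\alpha_k}A_kp-w_k$ and the potential
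\begin{equation}\label{eq:W}
W(p,a)=\frac12\sum_k\|\eta_k\|^2+U(p)+\frac K2\,a^\T L_\G a+\frac\varepsilon2\|a\|^2 .
\end{equation}
The controller is
\begin{equation}\label{eq:dyn}
\dot p=-\nabla_pW,\qquad \dot a=-\nabla_aW .
\end{equation}
For an agent that is involved only in bearing constraints, this reads
\begin{align*}
\dot p_i&=-\sum_{j\in\N_i}e^{-a_i-a_j}P_{ij}(p_i-p_j)+F_i(p),\\
\dot a_i&=\frac12\sum_{j\in\N_i}e^{-a_i-a_j}\|P_{ij}(p_i-p_j)\|^2-K\sum_{j\in\N_i}(a_i-a_j)-\varepsilon a_i .
\end{align*}
A leader, or an end of the selected edge, adds one locally computable term to each equation. When $a=0$ and no agent is within range, the first equation is the protocol of \cite{ZZ}.

\section{Convergence Analysis}

Both controllers are analyzed under the following assumption.

\begin{assumption}\label{as}
The target points are distinct. In the leaderless case, $\G(p^*)$ is infinitesimally bearing rigid. In the leader-follower case, the target is localizable.
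\end{assumption}

By Lemma~\ref{lem:rigid}, the leader-follower hypothesis holds for rigid targets with at least two leaders. In the leaderless case, Lemma~\ref{lem:rigid} and $h^\T p^*=\ell\ne0$ show that $\mathrm{Null}(M_0)$ consists of the translations.

The leaderless potentials are translation invariant, so the centroid is constant. In the leaderless proofs we therefore put the centroids of $p$ and $p^*$ at the origin and apply Lemma~\ref{lem:flow} on the subspace of centered configurations. By translation invariance, a point that is second-order critical on this subspace is so on the whole space, and a null set of centered initial states corresponds to a null set of initial states.

\subsection{Convergence Analysis of Static Control}

For $p\in\F$, join $i$ and $j$ when $r_{ij}\le R$, and call the connected components \emph{clusters}. The \emph{virial} of a cluster $C$ and the total virial are
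\[
S_C=\sum_{i<j,\ i,j\in C}f_{ij}r_{ij}\ge0,\qquad S=\sum_CS_C .
\]
A subscript $C$ on a vector selects the blocks of the agents in $C$. By \eqref{eq:F}, the pair $\{i,j\}$ contributes to $F$ a vector of norm $\sqrt2f_{ij}$ whose inner product with $p$ is $f_{ij}r_{ij}$. Since $r_{ij}>\rho$,
\begin{equation}\label{eq:virial}
p^\T F=S,\qquad \|F_C\|\le\frac{\sqrt2\,S_C}{\rho},\qquad \|F\|\le\frac{\sqrt2\,S}{\rho}.
\end{equation}
The next lemma bounds the load that a stable cluster can carry. The bound does not depend on the stiffness of the barrier.

\begin{lemma}\label{lem:cluster}
Hold some agents (possibly none) fixed, and let $\Phi$ be a $C^2$ function of the remaining positions. Suppose that $p\in\F$ is second-order critical for $\Phi+U$ and that $\nabla^2\Phi(p)\preceq\Lambda I$ with $\Lambda>0$. Then every cluster $C$ that contains at most one fixed agent satisfies
\[
S_C\le\tfrac13\Lambda|C|^3R^2 .
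\]
\end{lemma}

\begin{proof}
Let $o$ be the fixed agent of $C$ if there is one, and any agent of $C$ otherwise. For a skew-symmetric $\Omega\in\R^{d\times d}$, define a curve by $q_i(t)=p_o+e^{t\Omega}(p_i-p_o)$ for $i\in C$ and $q_i(t)=p_i$ for $i\notin C$. Distances within $C$ are constant, and distances from $C$ to the other agents exceed $R$ for small $t$. So $U(q(t))$ is constant near $t=0$. Second-order criticality gives
\[
0\le\frac{d^2}{dt^2}\Phi(q(t))\Big|_{t=0}
\le\Lambda\sum_{i\in C}\|\Omega(p_i-p_o)\|^2+\sum_{i\in C}F_i^\T\Omega^2(p_i-p_o),
\]
where we used $\nabla_{p_i}\Phi=F_i$ for the agents that are not fixed. Collecting the last sum by pairs yields
\[
\sum_{i<j,\ i,j\in C}\frac{f_{ij}}{r_{ij}}\|\Omega(p_i-p_j)\|^2\le\Lambda\sum_{i\in C}\|\Omega(p_i-p_o)\|^2 .
\]
Sum this over the standard generators of the rotations in the coordinate planes, for which $\sum_\Omega\|\Omega y\|^2=(d-1)\|y\|^2$. Since $d\ge2$, we obtain $S_C\le\Lambda\sum_{i\in C}\|p_i-p_o\|^2$. In breadth-first order from $o$, the $m$th agent after $o$ is within distance $mR$ of $p_o$. The claim follows from $\sum_{m<|C|}m^2\le|C|^3/3$.
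\end{proof}

\begin{theorem}[Convergence of Static Control]\label{thm:static}
Under Assumption~\ref{as}, let $\lambda$ and $\Lambda$ be the smallest nonzero and the largest eigenvalue of $M_0$ for system \eqref{eq:static0}, or of $\L_{ff}$ for system \eqref{eq:static1}. Put $\kappa=\Lambda/\lambda$. Every solution that starts in $\F$ remains in $\F$ for all $t\ge0$. If
\begin{equation}\label{eq:sep}
s\ge2\kappa\,n^{5/2}R^2/\rho,
\end{equation}
then for almost every safe initial position of the moving agents, $p(t)$ converges exponentially to $p^*$. In the leaderless case, $p^*$ is understood to be translated to the initial centroid.
\end{theorem}

\begin{proof}
Let $z=p-p^*$, which vanishes at the leaders. Each system is the gradient flow of $\Phi+U$, with $\Phi=\frac12z^\T M_0z$ or $\Phi=\frac12z_f^\T\L_{ff}z_f$. The sublevel sets are compact because $\Phi\ge\frac\lambda2\|z\|^2$ and $\beta$ is unbounded at $\rho$. Lemma~\ref{lem:flow}(a) gives the first claim.

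Condition \eqref{eq:sep} implies $s>nR$. Hence $U$ vanishes near $p^*$, and $p^*$ is a critical point with positive definite Hessian. Also, no cluster can contain two leaders, because a cluster has diameter less than $nR$.

Suppose that $p\ne p^*$ is second-order critical. Multiplying the equilibrium equation by $z$ gives $\lambda\sum_C\|z_C\|^2\le\sum_Cz_C^\T F_C$. So some cluster has $z_C\ne0$ and $\lambda\|z_C\|\le\|F_C\|$. Its size $c$ is at least two, since $F_C\ne0$. By \eqref{eq:virial} and Lemma~\ref{lem:cluster},
\[
\|z_C\|\le\frac{\sqrt2}{3}\,\kappa c^3R^2/\rho .
\]
On the other hand, distinct $i,j\in C$ satisfy $\|z_i-z_j\|\ge s-cR>0$, and therefore
\[
\|z_C\|^2\ge\frac1c\sum_{i<j,\ i,j\in C}\|z_i-z_j\|^2\ge\frac{c-1}{2}(s-cR)^2\ge\frac c4(s-cR)^2 .
\]
The two bounds give $s\le cR+\frac{2\sqrt2}{3}\kappa c^{5/2}R^2/\rho<2\kappa n^{5/2}R^2/\rho$, contrary to \eqref{eq:sep}. Lemma~\ref{lem:flow}(b) now applies.
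\end{proof}

In the leaderless case, $s$ is proportional to $\ell$ and $\kappa$ does not depend on $\ell$. Condition \eqref{eq:sep} thus places no restriction on the shape.

\begin{corollary}\label{cor}
Consider any infinitesimally bearing rigid target with distinct points, and let $s_1$ be its separation when the selected edge has unit length. Controller \eqref{eq:static0} solves Problem~\ref{prob} for every $\ell\ge2\kappa n^{5/2}R^2/(\rho s_1)$.
\end{corollary}

\subsection{Convergence Analysis of Control with Dilation}

We now allow any target with $s>\rho$. The agents can ignore distant measurements, so we may take $\rho<R<s$.

Let $M=\sum_kA_k^\T A_k$. In the leaderless case, $M=M_0$. In the leader-follower case $M$ is positive definite, because $z^\T Mz=0$ forces $z$ to vanish at the leaders and then $z_f^\T\L_{ff}z_f=0$. In this subsection, $\lambda$ and $\Lambda$ are the smallest nonzero and the largest eigenvalue of $M$. Define
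\[
\gamma^2=\sum_k\|w_k\|^2,\qquad \sigma=\min\{s-R,\,R\},\qquad v=\frac{\lambda\rho\sigma}{10},\qquad B=\Lambda n^3R^2,
\]
and choose the gains so that
\begin{equation}\label{eq:gains}
K\ge\frac{10\gamma^3}{\mu\sigma\sqrt\lambda},\qquad 0<\varepsilon\le\frac{v^4}{nB^3}.
\end{equation}
We have $\gamma^2=(p^*)^\T Mp^*\ge\lambda\|p^*\|^2\ge\lambda s^2/2$ and $v\le B$. Since $\rho,\sigma<s$, it follows that
\begin{equation}\label{eq:aux}
\varepsilon n\le v\le\gamma^2/5,\qquad K\mu\ge7\gamma^2 .
\end{equation}

Write $a=\bar a\one+b$ with $\one^\T b=0$, and let $\eta$ stack the residuals. The residuals are unchanged under $(p,a)\mapsto(e^tp,a+t\one)$. The next lemma expresses the consequence of this symmetry: at an equilibrium, only the weak term $\varepsilon\|a\|^2/2$ opposes the repulsion.

\begin{lemma}\label{lem:balance}
At every critical point of $W$,
\begin{align}
S&=\varepsilon n\bar a,\qquad\text{and hence }\ \bar a\ge0,\label{eq:balance}\\
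K\mu\|b\|&\le\min\bigl\{S+\gamma^2/2,\ \|\eta\|^2+\gamma\|\eta\|\bigr\}.\label{eq:b}
\end{align}
\end{lemma}

\begin{proof}
Put $\tau_k=\eta_k^\T(\eta_k+w_k)$. The equations $\nabla_pW=0$ and $\nabla_aW=0$ are
\begin{align}
\sum_ke^{-\alpha_k}A_k^\T\eta_k&=F,\label{eq:eqp}\\
KL_\G a+\varepsilon a&=\sum_k\tau_k\nabla\alpha_k .\label{eq:eqa}
\end{align}
Multiplying \eqref{eq:eqp} by $p^\T$ gives $\sum_k\tau_k=S$, by \eqref{eq:virial}. Each $\nabla\alpha_k$ has nonnegative entries that sum to one. Multiplying \eqref{eq:eqa} by $\one^\T$ therefore gives $\sum_k\tau_k=\varepsilon n\bar a$, which proves \eqref{eq:balance}.

Multiplying \eqref{eq:eqa} by $b^\T$ gives $K\mu\|b\|^2\le\|b\|\sum_k|\tau_k|$. Since $\tau_k\ge-\|w_k\|^2/4$ and $\sum_k\tau_k=S$, we have $\sum_k|\tau_k|\le S+\gamma^2/2$. The Cauchy--Schwarz inequality gives $\sum_k|\tau_k|\le\|\eta\|^2+\gamma\|\eta\|$.
\end{proof}

Equation \eqref{eq:balance} makes the repulsion weak when the dilation is moderate. Lemma~\ref{lem:cluster} makes it weak when the dilation is large. The two ranges overlap, as we show next.

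\begin{lemma}\label{lem:weak}
Under \eqref{eq:gains}, every second-order critical point of $W$ satisfies
\[
e^{\bar a}S\le v,\qquad \|b\|\le\min\Bigl\{\frac17,\ \frac{\sigma\sqrt\lambda}{10\gamma}\Bigr\}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:aux}--\eqref{eq:b},
\[
\|b\|\le\frac{\varepsilon n\bar a+\gamma^2/2}{7\gamma^2}\le\frac{\bar a}4+\frac12 .
\]
With $a$ held fixed, $p$ is second-order critical for $\Phi+U$, where $\Phi=\frac12\|\eta\|^2$. Since $\alpha_k\ge\bar a-\|b\|$,
\[
\nabla_p^2\Phi=\sum_ke^{-2\alpha_k}A_k^\T A_k\preceq\Lambda e^{1-3\bar a/2}I .
\]
Apply Lemma~\ref{lem:cluster} with no fixed agents and sum over the clusters. As $\sum_C|C|^3\le n^3$ and $e<3$, this gives $S\le Be^{-3\bar a/2}$. Also, $S=\varepsilon n\bar a\le\varepsilon ne^{\bar a/2}$. Multiplying the cube of the first bound by the second,
\[
S^4\le\varepsilon nB^3e^{-4\bar a}\le v^4e^{-4\bar a},
\]
which is the first claim. In particular $S\le v\le\gamma^2/2$, so \eqref{eq:b} gives $\|b\|\le\gamma^2/(K\mu)$. The second claim follows from \eqref{eq:gains} and \eqref{eq:aux}.
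\end{proof}

\begin{theorem}[Convergence to an Arbitrary Safe Target]\label{thm:dilation}
Suppose that Assumption~\ref{as} holds, that $\rho<R<s$, and that the gains satisfy \eqref{eq:gains}. Every solution of \eqref{eq:dyn} that starts in $\F\times\R^n$ is bounded and satisfies $p(t)\in\F$ for all $t\ge0$. For almost every initial state in $\F\times\R^n$,
\[
(p(t),a(t))\to(p^*,0)\quad\text{exponentially}.
\]
In the leaderless case, $p^*$ is understood to be translated to the initial centroid.
\end{theorem}

\begin{proof}
We verify the hypotheses of Lemma~\ref{lem:flow}. On a sublevel set of $W$, the vectors $a$ and $\eta$ are bounded. Hence $p^\T Mp=\sum_k\|A_kp\|^2$ is bounded, and so is $p$. The barrier keeps all distances away from $\rho$. Thus the sublevel sets are compact.

Since $s>R$, the barrier vanishes near $p^*$. So $W(p^*,0)=0$ is the minimum of $W$. The Hessian there, evaluated on a variation $(p',a')$, is
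\[
\sum_k\|A_kp'-\alpha_k(a')w_k\|^2+K(a')^\T L_\G a'+\varepsilon\|a'\|^2 .
\]
It vanishes only if $a'=0$ and $Mp'=0$, so it is positive definite (on the centered subspace in the leaderless case).

It remains to show that any second-order critical point $(p,a)$ equals $(p^*,0)$. Put
\[
z=e^{-\bar a}p-p^*,\qquad \theta_k=\alpha_k-\bar a,\qquad \zeta_k=e^{-\theta_k}A_kz .
\]
Then $\eta_k=\zeta_k+(e^{-\theta_k}-1)w_k$, and $|\theta_k|\le\|b\|\le1/7$ by Lemma~\ref{lem:weak}. Consequently
\begin{equation}\label{eq:zeta}
\|\eta-\zeta\|\le2\gamma\|b\|,\qquad \|z\|\le\sqrt{2/\lambda}\,\|\zeta\| .
\end{equation}
Multiplying \eqref{eq:eqp} by $e^{\bar a}z^\T$ gives
\begin{equation}\label{eq:test}
\zeta^\T\eta=e^{\bar a}z^\T F .
\end{equation}

We first show that no two agents are within range. By \eqref{eq:virial} and Lemma~\ref{lem:weak}, $e^{\bar a}\|F\|\le\sqrt2\,v/\rho$. Using \eqref{eq:zeta}, \eqref{eq:test} and the bound on $\|b\|$,
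\[
\|\zeta\|^2=\zeta^\T\eta-\zeta^\T(\eta-\zeta)
\le\Bigl(\frac{2v}{\rho\sqrt\lambda}+2\gamma\|b\|\Bigr)\|\zeta\|
\le\frac{2\sigma\sqrt\lambda}{5}\|\zeta\| .
\]
Hence $\|z_i-z_j\|\le\sqrt2\|z\|\le4\sigma/5$ for all $i\ne j$. Because $\bar a\ge0$,
\[
\|p_i-p_j\|=e^{\bar a}\|p_i^*-p_j^*+z_i-z_j\|\ge s-4\sigma/5>R .
\]
So $F=0$ and $S=0$, and \eqref{eq:balance} gives $\bar a=0$.

Now \eqref{eq:test} says that $\zeta$ and $\eta$ are orthogonal. Thus $\|\eta\|\le\|\eta-\zeta\|\le2\gamma\|b\|\le\gamma$. By \eqref{eq:aux} and \eqref{eq:b},
\[
7\gamma^2\|b\|\le K\mu\|b\|\le2\gamma\|\eta\|\le4\gamma^2\|b\| .
\]
This forces $b=0$, and then $\eta=0$. By \eqref{eq:zeta}, $\zeta=0$ and $z=0$. Therefore $(p,a)=(p^*,0)$.
\end{proof}

We add four comments on the scope of Theorem~\ref{thm:dilation}.
\begin{enumerate}[(a)]
\item The hypotheses on the target are necessary, except that the boundary case $s=\rho$ is not treated. A limit of safe configurations has $s\ge\rho$. If rigidity or localizability fails, then $M$ has a null vector $z\ne0$, which in the leaderless case is not a translation. For small $t$, the targets $p^*+tz$ have the same bearings and the same $w_k$, so these data do not determine the target.

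\item The exceptional initial states cannot be removed by a locally Lipschitz time-invariant controller with a Euclidean internal state that keeps $\F$ invariant and makes the target asymptotically stable. This is the usual topological obstruction \cite{KR}. Consider the initial positions $p_i=2i\rho y$ with $\|y\|=1$, and a fixed internal state. Global asymptotic stability would bring this compact family close to the target at a common time. The bearing from agent 1 to agent 2 would then deform the identity of the unit sphere into a map that is not onto, which is impossible.

\item The proof allows every agent to be a leader. It then gives a distributed gradient law that steers $n$ balls in $\R^d$ to arbitrary non-touching goals. In contrast to \cite{KBK}, there is no further restriction on the goals, but the workspace must be unbounded.

\item The bounds \eqref{eq:sep} and \eqref{eq:gains} are conservative and are computed offline from the whole target. Safety does not depend on them. We do not bound the duration of the transient, and a small $\varepsilon$ makes the final contraction slow. The exceptional set is null in the joint state $(p,a)$, so the values $a_i(0)$ should be drawn independently from a density.
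\end{enumerate}

\section{Examples}

Two planar examples show that, with fixed leaders, the separation condition of Theorem~\ref{thm:static} cannot be omitted. Both use the complete graph on three leaders and one follower, with a non-collinear target, so the target is infinitesimally bearing rigid.

\subsection{A Stable Deadlock Under Static Control}

Let $\beta$ be convex, $0<\phi<\pi/4$ and $s>R$. Put the target of the follower at $p_4^*=0$ and the leaders at
\[
p_1^*=s(1,0),\qquad p_2^*=3s(\cos\phi,\sin\phi),\qquad p_3^*=s(-\cos\phi,\sin\phi).
\]
The separation is $s$, and $\L_{ff}=\mathrm{diag}(\lambda,\Lambda)$ with $\lambda=2\sin^2\phi$ and $\Lambda=1+2\cos^2\phi$. As $\phi$ varies, $\kappa$ takes every value larger than two.

By continuity, some $r\in(\rho,R)$ satisfies $-\beta'(r)=\lambda(s+r)$. At $p_4=(s+r,0)$ only leader 1 is within range, so this point is an equilibrium of \eqref{eq:static1}. The Hessian of the potential there is
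\[
\mathrm{diag}\bigl(\lambda+\beta''(r),\ \Lambda-\lambda(s+r)/r\bigr),
\]
which is positive definite whenever $s\le(\kappa-1)\rho$. An open set of initial states then ends in deadlock. The linear dependence of \eqref{eq:sep} on $\kappa$ is therefore optimal for this controller. The same effect of the condition number appears in \cite{PKR}. We do not claim that the power of $n$ in \eqref{eq:sep} is optimal.

\subsection{A Target That Requires the Leaders to Move}

Put the leaders at the vertices of an equilateral triangle of side $1.9\rho$, and the target of the follower at its center. Then $s=1.9\rho/\sqrt3>\rho$, so the target is safe. Every point on the boundary of the triangle is within $0.95\rho$ of a leader. If the leaders are fixed, no controller can bring a follower that starts outside the triangle to its target without a collision. Any result that covers all safe targets must therefore let the leaders move. Theorem~\ref{thm:dilation} applies to the targets of both examples.

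\section{Conclusions}

We showed that bearing-based formation control can be made collision-free while retaining convergence from almost every safe initial state, in any dimension $d\ge2$. A static controller without communication suffices when the scale is free or the target is sufficiently separated. With one communicated scalar per agent, suitable gains, and leaders that may move, every safe rigid or localizable target is attained. It remains open whether a smooth distributed law can attain tightly packed targets without communication, and whether the results extend to bounded workspaces or directed graphs.

\begin{thebibliography}{99}\small
\bibitem{ZZtac} S. Zhao and D. Zelazo, ``Bearing rigidity and almost global bearing-only formation stabilization,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~5, pp.~1255--1268, 2016.
\bibitem{ZZ} S. Zhao and D. Zelazo, ``Bearing-based distributed control and estimation of multi-agent systems,'' in \emph{Proc. European Control Conf.}, 2015. arXiv:1503.08473.
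\bibitem{ZZloc} S. Zhao and D. Zelazo, ``Localizability and distributed protocols for bearing-based network localization in arbitrary dimensions,'' \emph{Automatica}, vol.~69, 2016.
\bibitem{ZLD} S. Zhao, Z. Li, and Z. Ding, ``Bearing-only formation tracking control of multiagent systems,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~11, 2019.
\bibitem{Li} Z. Li, H. Tnunay, S. Zhao, W. Meng, S. Q. Xie, and Z. Ding, ``Bearing-only formation control with prespecified convergence time,'' \emph{IEEE Trans. Cybern.}, vol.~52, 2022.
\bibitem{Trinh} M. H. Trinh, C. V. Nguyen, Q. V. Tran, and T. V. Pham, ``Adaptive stabilization of a leaderless bearing-constrained formation with disturbances,'' arXiv:2609.06355, 2026.
\bibitem{Tron} R. Tron, J. Thomas, G. Loianno, K. Daniilidis, and V. Kumar, ``Bearing-only formation control with auxiliary distance measurements, leaders, and collision avoidance,'' in \emph{Proc. IEEE Conf. Decision and Control}, pp.~1806--1813, 2016.
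\bibitem{Khatib} O. Khatib, ``Real-time obstacle avoidance for manipulators and mobile robots,'' \emph{Int. J. Robot. Res.}, vol.~5, no.~1, 1986.
\bibitem{KR} D. E. Koditschek and E. Rimon, ``Robot navigation functions on manifolds with boundary,'' \emph{Adv. Appl. Math.}, vol.~11, 1990.
\bibitem{PKR} S. Paternain, D. E. Koditschek, and A. Ribeiro, ``Navigation functions for convex potentials in a space with convex obstacles,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~9, 2018.
\bibitem{DLKZ} D. V. Dimarogonas, S. G. Loizou, K. J. Kyriakopoulos, and M. M. Zavlanos, ``A feedback stabilization and collision avoidance scheme for multiple independent non-point agents,'' \emph{Automatica}, vol.~42, no.~2, 2006.
\bibitem{KBK} C. S. Karag\"oz, H. I. Bozma, and D. E. Koditschek, ``Coordinated navigation of multiple independent disk-shaped robots,'' \emph{IEEE Trans. Robot.}, vol.~30, no.~6, 2014.
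\bibitem{BBK} Y. Baryshnikov, P. Bubenik, and M. Kahle, ``Min-type Morse theory for configuration spaces of hard spheres,'' \emph{Int. Math. Res. Not.}, no.~9, 2014.
\bibitem{Demaine} E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer, and C. Scheffer, ``Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch,'' \emph{SIAM J. Comput.}, vol.~48, no.~6, 2019.
\bibitem{PP} I. Panageas and G. Piliouras, ``Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions,'' in \emph{Proc. Innovations in Theoretical Computer Science}, 2017.
\bibitem{Kurdyka} K. Kurdyka, ``On gradients of functions definable in o-minimal structures,'' \emph{Ann. Inst. Fourier}, vol.~48, no.~3, pp.~769--783, 1998.
\bibitem{Shub} M. Shub, \emph{Global Stability of Dynamical Systems}. Springer, 1987.
\end{thebibliography}

\end{document}
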